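# Frequency-weighted composite quantile estimation and the exact minimax risk for general error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted composite quantile regression can estimate a regression mean more efficiently than least squares when the errors follow a location–scale model. We determine how much can be gained when the error law is unknown and changes shape with the covariate. We consider integrated squared error, a scalar covariate with a continuous positive density, and errors with finite variance. The conditional quantile function has β square-integrable derivatives in the covariate, for an integer β ≥ 1. We propose an estimator whose quantile weights depend on frequency. Under regularity conditions on the conditional density, it attains the exact local minimax constant in the unrestricted model. It does so simultaneously in every regular finite-dimensional linear model for the quantile function, without knowing the model or β. In the unrestricted model it strictly improves on all linear smoothers unless the errors are normal. For a fixed error law it attains Pinsker's bound with the inverse Fisher information in place of the variance. The smoothness required of the error law is sharp.

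*Keywords:* Nonparametric regression; Composite quantile regression; Asymmetric distribution; Pinsker constant; Adaptive estimation

## 1. Introduction

Linear smoothers are the standard tools of nonparametric regression. For normal errors, a suitable one is asymptotically minimax over a Sobolev ball, including the constant (Pinsker, 1980; Nussbaum, 1985; see Efromovich and Pinsker, 1996, for heteroscedasticity). The risk of a linear smoother, however, depends on the errors only through their variance. When the conditional law belongs to a known parametric family, the relevant quantity is instead the inverse Fisher information, which can be much smaller (Golubev and Nussbaum, 1990; Efromovich, 1996).

Composite quantile regression (CQR) aims to recover this gain without knowing the error law. Zou and Yuan (2008) introduced it for linear models, and Kai et al. (2010) gave a local version for symmetric errors. Sun et al. (2013) removed the symmetry requirement by choosing quantile weights that cancel the bias and then minimize the variance. Related efficiency results are due to Linton and Xiao (2007), Zhao and Xiao (2014) and Jin et al. (2015). For the regression mean, these methods rely on symmetry or on one error shape being shared by all covariate values.

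The closest work without such structure is that of Young et al. (2026). Their outrigger estimator has the variance of local likelihood, given a smooth data distribution and a smooth consistent estimator of the conditional score. For pointwise risk over Hölder classes it is minimax up to a constant factor. This leaves three questions. What is the exact best risk when the error shape is itself an unknown function of the covariate? Can one estimator attain it and also be optimal in the smaller models? How smoothly must the shape vary?

We answer these questions for integrated squared error. Our setting has independent observations, a scalar covariate with a continuous positive density, finite error variance, and a conditional quantile function of integer Sobolev smoothness β in the covariate.

* We construct one weighted CQR estimator and bound its local maximal risk by an explicit constant. The bound holds for every model in which the quantile function varies in a Hilbert space continuously embedded in $L^2(0,1)$. It needs no error density (Theorem 2).
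* Under regularity conditions on the conditional density, the constant is exact in the unrestricted model and in all regular finite-dimensional models (Theorem 3). In the unrestricted model it is strictly below the risk of every linear smoother, unless the errors are normal (Corollary 1).
* For a fixed error law, the constant is Pinsker's constant with the conditional Fisher information (Corollary 2). If the smoothness of the error law is relaxed by any unbounded factor, no estimator can guarantee an improvement on least squares (Theorem 4).

Our loss and function classes differ from those of Young et al. (2026), who also allow multivariate covariates, so our results do not contain theirs.

Several ingredients are borrowed. Blockwise learning of a filter is due to Efromovich and Pinsker (1984), and Matsuda (2024) gave a version for vector Gaussian sequences. Our weights are fitted by linear aggregation (Nemirovski, 2000). Brown et al. (2008) smooth binned medians, and our binned statistics are combinations of sample L-moments (Hosking, 1990). The duality between bias and variance follows Donoho (1994), and the lower bound uses the method of Gill and Levit (1995). Our use of equal weights at low frequencies parallels the wide window of Young et al. (2026).

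Section 2 recalls weighted CQR and defines the new estimator. Section 3 gives its asymptotic properties, and Section 4 works out two examples. The Appendix contains the precise conditions and all proofs.

## 2. Methodology

Let $(T_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(T,Y)$, where $T\in[0,1]$ has density $f_T$. Let $Q(\tau|t)$ be the conditional quantile function, and regard $Q(t)=Q(\cdot|t)$ as an element of $L^2=L^2(0,1)$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm in the variable $\tau$, and $\|\cdot\|$ for the $L^2$ norm in the variable $t$. The target is
$$m(t)=\mathrm E(Y|T=t)=\langle 1,Q(t)\rangle .$$

### 2.1. Weighted local linear CQR

Local linear CQR produces estimators of $Q(\tau_k|t)$ at the levels $\tau_k=k/(q+1)$ and averages them. In the model $Y=m(T)+\sigma(T)\varepsilon$ we have $Q(\tau|t)=m(t)+\sigma(t)c(\tau)$, where $c$ is the error quantile function. A weighted sum therefore estimates $m(t)$ if $\sum w_k=1$ and $\sum w_kc(\tau_k)=0$. Minimizing the variance over weights that remove the bias is the principle of Sun et al. (2013).

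With many levels, the weights become a function $\omega$ on $(0,1)$. The weighted sum estimates $\langle\omega,Q\rangle$, and its variance per observation is
$$\nu^2(\omega,Q)=\operatorname{var}\int_{1/2}^{U}\omega\,dQ=\iint\omega(\tau)\omega(\tau')(\tau\wedge\tau'-\tau\tau')\,dQ(\tau)\,dQ(\tau'),\tag{2.1}$$
where $U$ is uniform on $(0,1)$ (Chernoff et al., 1967).

If the error shape is unrestricted, only $\omega=1$ is free of bias, and this choice gives least squares. However, the bias $\langle\omega-1,Q(t)\rangle$ is a smooth function of $t$, so it lies mostly at low frequencies. The noise is spread over all frequencies. This suggests equal weights at low frequencies and unequal weights at higher ones.

### 2.2. Frequency-weighted CQR

Put $q=\lceil(\log n)^2\rceil$. Use $n_2=\lfloor n/q\rfloor$ observations for validation and $n_1=q\lfloor(n-n_2)/q\rfloor$ others for training.

*Step 1: local quantiles.* Sort the training sample by $T$ and form groups of $q$ consecutive observations. Cut $[0,1]$ just after the largest design point of each group except the last. This gives intervals $G_1,G_2,\dots$, one for each group. For $t\in G_i$, let $\hat a_k(t)$ be the $k$th smallest response in group $i$.

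*Step 2: cells and bands.* Divide $[0,1]$ into $q$ equal cells $\Delta$. Let $e_{\Delta,j}$, $j\in\mathbb Z$, be the real orthonormal trigonometric basis of $L^2(\Delta)$, where $e_{\Delta,j}$ has frequency $\xi_j=2\pi q|j|$. Divide the indices $|j|\le n$ into bands $B$, namely $\{0\}$ and the nonempty sets
$$\{j:(1+1/q)^{l-1}\le|j|<(1+1/q)^l,\ |j|\le n\},\qquad l\ge1 .$$
Let $\Pi_{\Delta,B}$ be the orthogonal projection onto the span of $\{e_{\Delta,j}:j\in B\}$. Let $\mathcal S$ be the linear space of all functions
$$\sum_\Delta\Big\{p_\Delta1_\Delta+\sum_B\Pi_{\Delta,B}\Big(\sum_{k=1}^q w_{\Delta,B,k}\,\hat a_k-p_{\Delta,B}\Big)\Big\}.\tag{2.2}$$
The weights $w_{\Delta,B,k}$ are arbitrary real numbers. The $p_\Delta$ and $p_{\Delta,B}$ are polynomials of degree less than $q$, which correct for the edges of the cells.

*Step 3: choice of weights.* Apply Step 1 to the validation sample with groups of size one, and call the resulting step function $\tilde Y$. Define
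$$\hat m=\arg\min_{g\in\mathcal S}\|\tilde Y-g\|^2 .\tag{2.3}$$

The procedure consists of sorting and one linear least squares fit. It estimates no density or score function. The value of $q$ is chosen for convenience in the proofs and is not tuned for small samples.

## 3. Asymptotic properties

### 3.1. An oracle inequality

The fitted weights are nearly as good as the best weights for the realized sample.

**Theorem 1.** *Suppose that $f_T\ge c_0>0$, that $\operatorname{var}(Y|T)\le\bar\sigma^2$, and that $m$ is absolutely continuous with $\|m'\|<\infty$. Then, for $n$ larger than an absolute constant,*
$$\mathrm E\|\hat m-m\|^2\le \mathrm E\min_{g\in\mathcal S}\|g-m\|^2+C(\bar\sigma^2+\|m'\|^2)\frac{(\log n)^{11}}n,$$
*where $C$ depends only on $c_0$.*

### 3.2. Optimal weights and the exact minimax risk

A *model* is a nonzero Hilbert space $\mathcal H$, with norm $|\cdot|_{\mathcal H}$, that is continuously embedded in $L^2$. It specifies the directions in which the quantile function can vary. The constants give the location model, $\operatorname{span}\{1,c\}$ gives the location–scale model, and $L^2$ gives the unrestricted model.

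Fix an integer $\beta\ge1$, a radius $L>0$, and a conditional quantile function $Q_0$ that is continuous from $[0,1]$ into $L^2$. The centre $Q_0$ need not take values in $\mathcal H$. Denote its conditional mean and variance by $m_0$ and $\sigma_0^2$. Write $W^\beta(\mathcal H)$ for the $\mathcal H$-valued functions on $[0,1]$ with β square-integrable weak derivatives.

Let $\mathcal Q(\delta)$ consist of all conditional quantile functions $Q=Q_0+D$ with $D\in W^\beta(\mathcal H)$ and
$$\int_0^1|D^{(\beta)}(t)|_{\mathcal H}^2\,dt\le L,\qquad \sup_t|D(t)|_{\mathcal H}\le\delta .$$
For $\mathcal H=L^2$, the first restriction is the usual Sobolev condition on a quantile curve, averaged over the quantile level. The normalized maximal risk of an estimator $\tilde m$ is
$$\mathcal R_n(\tilde m,\delta)=n^{2\beta/(2\beta+1)}\sup_{Q\in\mathcal Q(\delta)}\mathrm E\|\tilde m-m\|^2 .$$

Let $|\omega|_*=\sup\{\langle\omega,v\rangle:|v|_{\mathcal H}\le1\}$ be the dual norm, and define
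$$V_t(s)=\inf\{\nu^2(\omega,Q_0(t)):\ \omega\text{ a polynomial},\ |\omega-1|_*\le s\}.\tag{3.1}$$
At $s=0$ this is the problem of Section 2.1: minimize the variance among weights without bias. For $s>0$ a bias of size $s$ is allowed. The minimax risk depends on the whole curve $V_t$, through
$$A=\frac1\pi\int_0^1\!\!\int_0^\infty\frac{V_t(x^\beta)}{f_T(t)}\,dx\,dt,\qquad 
\mathcal C_{\mathcal H}=(2\beta+1)L^{1/(2\beta+1)}\Big(\frac A{2\beta}\Big)^{2\beta/(2\beta+1)}.\tag{3.2}$$
Note that $V_t\le\sigma_0^2(t)$ and that $V_t(s)=0$ for $s\ge|1|_*$.

**Theorem 2.** *Suppose that $f_T$ is continuous and positive (A1) and that $Q_0\in W^\beta(L^2)$ (A2). Then, for every model $\mathcal H$ and every $L$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathcal R_n(\hat m,\delta)\le\mathcal C_{\mathcal H}.$$

**Theorem 3.** *Suppose that (A1) holds, together with one of the following.*

*(i) The conditional densities are continuous and positive inside their supporting intervals (A3). The space $\mathcal H$ is finite-dimensional and regular, that is, differentiable in quadratic mean with continuous information.*

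*(ii) The conditional densities satisfy the differentiability condition (A4), and $\mathcal H$ is $L^2$ with any equivalent Hilbert norm.*

*Then, for every $\delta>0$,*
$$\liminf_{n\to\infty}\inf_{\tilde m}\mathcal R_n(\tilde m,\delta)\ge\mathcal C_{\mathcal H}.$$
*The infimum includes estimators that know $Q_0$, $f_T$, $\mathcal H$, $\beta$ and $L$.*

The estimator $\hat m$ uses none of these five objects. It is therefore locally asymptotically minimax, with the exact constant, in all settings covered by both theorems at once.

**Remark 1.** The proof shows that the optimal weights at frequency $\xi$ solve (3.1) with $s=(h\xi)^\beta$, where $h^{2\beta+1}=A/(2\beta Ln)$. The following formal calculation helps to interpret them and is not used in any proof. Take $\mathcal H=L^2$ and put $\psi'=\omega\circ F$, where $F$ is the conditional distribution function and $f$ is its density. Then (3.1) minimizes $\operatorname{var}\psi(Y)$ subject to $\mathrm E\{\psi'(Y)-1\}^2\le s^2$. The Euler equation is $\psi=\lambda\{(\psi'-1)f\}'/f$. As the frequency increases, $\lambda$ falls from infinity to zero, and $\psi$ moves from the least squares score to a multiple of the likelihood score $-f'/f$.

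### 3.3. Asymptotic relative efficiency

If $V_t(s)=(1-s)_+^2\,\upsilon(t)$ for a variance function $\upsilon$, then (3.2) is Pinsker's constant
$$P[\upsilon]=\{(2\beta+1)L\}^{1/(2\beta+1)}\Big\{\frac{\beta}{\pi(\beta+1)}\int_0^1\frac{\upsilon(t)}{f_T(t)}\,dt\Big\}^{2\beta/(2\beta+1)}.$$
Let $I_t$ be the Fisher information for location of the law $Q_0(t)$, with $I_t=\infty$ if this law has no absolutely continuous density. For $\rho>0$, let $\mathcal H_\rho$ be $L^2$ with the norm given by
$$|v|_\rho^2=\bar v^2+\rho^{-2}|v-\bar v|^2,\qquad \bar v=\langle1,v\rangle .$$
Thus $\rho$ measures how fast the error shape may vary relative to the mean, and $\mathcal H_1=L^2$. Let $\mathcal H_0$ be the constants with the $L^2$ norm.

**Corollary 1 (unrestricted model).** *Assume (A1), (A2) and (A4), and let $\mathcal H=\mathcal H_\rho$ with $\rho>0$.*

*(a) Every linear smoother $\tilde m(t)=\sum_iK_i(t;T_1,\dots,T_n)Y_i$ satisfies $\liminf_n\mathcal R_n(\tilde m,\delta)\ge P[\sigma_0^2]$ for all $\delta>0$.*

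*(b) We have $P[1/I]\le\mathcal C_{\mathcal H_\rho}\le P[\sigma_0^2]$. The second inequality is strict unless $Q_0(t)$ is a normal law for every $t$.*

*(c) The constant $\mathcal C_{\mathcal H_\rho}$ tends to $P[1/I]$ as $\rho\to0$ and to $P[\sigma_0^2]$ as $\rho\to\infty$.*

In the model $\mathcal H_0$, the mean ranges over a Sobolev ball while the conditional error law stays fixed. This law is unknown to the estimator, and it may be asymmetric and change shape with $t$.

**Corollary 2 (fixed error law).** *Assume (A1) and (A2), and let $\mathcal H=\mathcal H_0$. Then, for every $\delta>0$,*
$$\limsup_n\mathcal R_n(\hat m,\delta)\le P[1/I].$$
*If also (A3) holds and $I_t$ is finite and continuous, no estimator does better, even one that knows the error law.*

Frequency-dependent weights also help in the model of Sun et al. (2013).

**Corollary 3 (location–scale model).** *Assume (A1). Let $Q_0=m_0+\sigma_0c$, where $m_0,\sigma_0\in W^\beta(\mathbb R)$ and $\sigma_0>0$. Suppose the error has mean zero, variance one, and an absolutely continuous density $f$ such that $\{f>0\}$ is an interval and $\int(1+y^2)f'^2/f<\infty$. Let $J$ be its information matrix for location and scale, and let $\mathcal H=\operatorname{span}\{1,c\}$ with the $L^2$ norm. Then $\hat m$ attains the exact local minimax constant $\mathcal C_{\mathcal H}$, and for $s>0$,*
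$$V_t(s)=\sigma_0^2(t)\min\{x^\top J^{-1}x:(x_1-1)^2+x_2^2\le s^2\}.$$
*Moreover $\mathcal C_{\mathcal H}\le P[(J^{-1})_{11}\sigma_0^2]$, with strict inequality if and only if $J_{12}\ne0$.*

Here $(J^{-1})_{11}\sigma_0^2$ is the variance factor of local likelihood with known $f$ and unknown scale. It is also a lower bound on $\nu^2$ for all weights that satisfy the two constraints of Section 2.1. Symmetric errors have $J_{12}=0$, so this additional gain requires asymmetry.

### 3.4. Sharpness of the smoothness condition

For $Q\in W^{\beta-1}(L^2)$ define
$$M_Q(u)=\Big\{\int_0^{1-u}|Q^{(\beta-1)}(t+u)-Q^{(\beta-1)}(t)|^2dt\Big\}^{1/2}.$$
Condition (A2) is equivalent to $M_{Q_0}(u)=O(u)$. If this is relaxed by any unbounded factor, the whole gain in Corollary 2 can be lost.

**Theorem 4.** *Assume (A1), (A2) and (A4). Let $\lambda:(0,1)\to[1,\infty)$ satisfy $\lambda(u)\to\infty$ as $u\to0$. For every sequence of estimators $\tilde m_n$ and every $\epsilon>0$, there is a centre $Q_*$, not depending on $n$, with*
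$$\sup_t|Q_*(t)-Q_0(t)|\le\epsilon,\qquad M_{Q_*}(u)=O(u\lambda(u)),$$
*such that in the model $\mathcal H_0$ centred at $Q_*$,*
$$\limsup_n\mathcal R_n(\tilde m_n,\delta)\ge P[\sigma_*^2]\quad\text{for every }\delta>0 .$$
*Here $\sigma_*^2$ is the conditional variance under $Q_*$.*

If some $Q_0(t)$ is non-normal and $\epsilon$ is small, then $Q_*(t)$ is non-normal on an interval. In that case $P[\sigma_*^2]$ strictly exceeds the Fisher information constant of $Q_*$.

## 4. Two examples

Both examples use the unrestricted model $\mathcal H=L^2$ and a centre that does not depend on $t$.

**Example 1 (exponential errors).** For the standard exponential law, the optimal weight functions are $\omega_a(\tau)=(1-\tau)^a$, $a>0$. Direct integration gives
$$s^2=|\omega_a-1|^2=\frac{2a^2}{(a+1)(2a+1)},\qquad \nu^2(\omega_a,Q_0)=\frac1{(a+1)^2(2a+1)} .$$
Uniform approximation by polynomials, with continuity of the convex function $V$ on $(0,\infty)$, shows that $V(s)$ is at most this variance. For the reverse inequality, apply Lemma 2 below with $v=1-\omega_a$ and $R=(1-\tau)v$, for which $|R'|^2=a^2/(2a+1)$. Every feasible $\omega$ then has $\nu\ge\{a/(a+1)-s^2\}/|R'|$, which gives the same value.

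At $a=1$, for instance, $V(s)=1/12\approx0.083$. The best constant weight with the same bias has variance $(1-s)^2\approx0.179$.

**Example 2 (unbounded gain).** For the uniform law on $\{-1,1\}$ we have $\nu^2(\omega,Q_0)=\omega(1/2)^2$. Polynomials that vanish at $1/2$ are dense in $L^2$, so $V(s)=0$ for all $s>0$.

The mixtures $\frac12N(-1,b^2)+\frac12N(1,b^2)$ satisfy (A4), and their quantile functions converge in $L^2$ to that of this law as $b\to0$. By Lemma 1 and dominated convergence, $A\to0$, while the variance stays at least one. The efficiency of $\hat m$ relative to the best linear smoother can therefore be arbitrarily large, even in the unrestricted model.

## Appendix

We use the following conditions.

**(A1)** $f_T$ is continuous and positive on $[0,1]$.

**(A2)** $Q_0\in W^\beta(L^2)$.

**(A3)** For each $t$, $Q_0(\cdot|t)$ has a continuous positive derivative on $(0,1)$, written $1/d_t(\tau)$. Thus $d_t(\tau)$ is the conditional density at the $\tau$th quantile.

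**(A4)** Condition (A3) holds, and $d_t(\tau)$ and $\partial_\tau d_t(\tau)$ are jointly continuous in $(\tau,t)\in(0,1)\times[0,1]$.

A finite-dimensional space $\mathcal E\subset\mathcal H$ is *regular* if the following hold for all $t$ and all $\theta$ in a fixed neighbourhood of zero in $\mathcal E$:

* $Q_0(t)+\theta$ is a quantile function;
* its law is differentiable in quadratic mean in $\theta$;
* the Fisher information $I_{t,\theta}(v)$ in each direction $v\in\mathcal E$ is continuous in $(t,\theta)$.

We write $I_t(v)=I_{t,0}(v)$. We denote by $H_0^1$ the absolutely continuous functions $R$ on $[0,1]$ with $R(0)=R(1)=0$ and $R'\in L^2$. The letter $C$ denotes constants that do not depend on $n$.

**Lemma 1.** *Let $\omega$ be a polynomial of degree less than $q$. Write $\omega=\sum_{k=1}^qw_kb_k$, where $b_k$ is the Beta$(k,q+1-k)$ density. Let $Y_{(1)}\le\dots\le Y_{(q)}$ be an ordered independent sample from a quantile function $Q\in L^2$. Then*
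$$|w_k|\le \frac Cq,\qquad \mathrm E\sum w_kY_{(k)}=\langle\omega,Q\rangle,\qquad \Big|q\operatorname{var}\sum w_kY_{(k)}-\nu^2(\omega,Q)\Big|\le\frac{C|Q|^2}q .$$
*Also $|\nu(\omega,Q_1)-\nu(\omega,Q_2)|\le C|Q_1-Q_2|$. The constant $C$ depends only on $\omega$.*

**Proof.** The formula for the mean holds because $b_k$ is the density of the $k$th uniform order statistic.

For $\omega=r\tau^{r-1}$ the weights are $w_k=\binom{k-1}{r-1}/\binom qr\le r/q$, and the weighted sum is the U-statistic with kernel $\max(y_1,\dots,y_r)$. Its influence function is $r\,\mathrm E\max(y,Y_2,\dots,Y_r)$ up to a constant, and has derivative $\omega(F(y))$. The measure $dQ$ is the image of Lebesgue measure under $F$, so the influence function has variance (2.1).

By linearity, a general $\omega$ gives a U-statistic of fixed degree with influence function $\int^y\omega(F)$. Its kernel has second moment at most $C|Q|^2$. The variance decomposition of Hoeffding (1948) gives the third claim. The last claim follows from
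$$\int_{1/2}^u\omega\,dQ=\omega(u)Q(u)-\int_0^u\omega'Q\,d\tau+\text{const}.\qquad\square$$

**Lemma 2.** *Let $Q\in L^2$ be a quantile function, $v\in L^2$ and $\kappa\ge0$. The following are equivalent:*

*(a) $|\langle\omega,v\rangle|\le\kappa\,\nu(\omega,Q)$ for all polynomials $\omega$;*

*(b) $v\,d\tau=R\,dQ$ for some $R\in H_0^1$ with $|R'|\le\kappa$.*

*Moreover, if $I$ is the Fisher information for location of the law $Q$, then*
$$\inf\{\nu^2(\omega,Q):\omega\text{ a polynomial},\ \langle\omega,1\rangle=1\}=1/I.\tag{A.1}$$

Formula (A.1) is a version of the variational formula of Huber (1964).

**Proof.** Put $\Psi_\omega(u)=\int_{1/2}^u\omega\,dQ$. Let $S\in L^2$ have mean zero, and put $R(\tau)=\int_\tau^1S$. Since $\int|S|\,|Q-Q(1/2)|\,d\tau<\infty$, the signed measure $R\,dQ$ is finite. Fubini's theorem gives
$$\langle\Psi_\omega,S\rangle=\int\omega R\,dQ .$$
Hence (b) implies (a) by the Cauchy–Schwarz inequality. Under (a), the Riesz theorem gives a mean-zero $S$ with $|S|\le\kappa$ and $\langle\omega,v\rangle=\langle\Psi_\omega,S\rangle$ for all $\omega$. Polynomials determine finite signed measures on $[0,1]$, so (b) follows.

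Let $\upsilon$ be the infimum in (A.1). If $\upsilon>0$, then $d\tau=R\,dQ$ for some $R\in H_0^1$ with $|R'|^2\le1/\upsilon$. Thus $Q$ is strictly increasing, $F$ is continuous, and $R$ vanishes at the jumps of $Q$. A change of variables gives $F(y)=\int_{-\infty}^yR(F(z))\,dz$. So $f=R\circ F$ is an absolutely continuous density, $f'=R'(F)f$, and $I=|R'|^2\le1/\upsilon$. This proves $\upsilon\le 1/I$.

Conversely, suppose $I<\infty$ and let $\psi'=\omega\circ F$. Integration by parts gives
$$\langle\omega,1\rangle=\mathrm E\psi'(Y)=-\operatorname{cov}\{\psi(Y),(f'/f)(Y)\}\le\nu(\omega,Q)\sqrt I.\qquad\square$$

**Lemma 3.** *Under the conditions of Theorem 3 there is a countable set $\mathcal D\subset\mathcal H\setminus\{0\}$, every finite subset of which spans a regular space, such that for all $t$ and all $s>0$,*
$$V_t(s)^{1/2}=\sup_{v\in\mathcal D}\frac{(\langle1,v\rangle-s|v|_{\mathcal H})_+}{I_t(v)^{1/2}}.\tag{A.2}$$

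**Proof.** We first compute the information. Suppose the path $Q_0(t)+zv$ is differentiable in quadratic mean at $z=0$, with score $S$. Its distribution functions then satisfy
$$F_z(y)=F_0(y)+z\,\mathrm E\{S(Y)1(Y\le y)\}+o(z)$$
uniformly in $y$, and so do their left limits. At $y=Q_0(\tau|t)+zv(\tau)$ we have $F_z(y-)\le\tau\le F_z(y)$. By (A3), it follows that $v(\tau)d_t(\tau)=-\int_0^\tau S(Q_0(u|t))\,du$. Hence
$$vd_t\in H_0^1,\qquad I_t(v)=|(vd_t)'|^2.\tag{A.3}$$
In particular, $I_t(v)>0$ for $v\neq0$.

In case (i), let $\mathcal D$ be any countable dense subset of $\mathcal H\setminus\{0\}$.

In case (ii), every finite-dimensional space $\mathcal E\subset C_c^\infty(0,1)$ is regular. Indeed, for small $\theta\in\mathcal E$ the function $Q_0(t)+\theta$ is increasing, and its density at the $\tau$th quantile is $d_t/(1+\theta'd_t)$. By the implicit function theorem, the density at $y$ is continuously differentiable in $\theta$. It depends on $\theta$ only on a compact interval, where it is bounded away from zero. This gives differentiability in quadratic mean. Formula (A.3), applied at $\theta$, and (A4) give continuity of the information. Choose a countable $\mathcal D\subset C_c^\infty(0,1)\setminus\{0\}$ such that each compactly supported element of $H_0^1$ is an $H_0^1$ limit of elements of $\mathcal D$ supported in a common compact set.

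By (A.3) and Lemma 2, every $\omega$ that is feasible in (3.1) satisfies
$$\langle1,v\rangle-s|v|_{\mathcal H}\le\langle\omega,v\rangle\le I_t(v)^{1/2}\nu(\omega,Q_0(t)).$$
This proves "$\ge$" in (A.2).

For the reverse inequality, let $0<g<V_t(s)^{1/2}$. In the dual of $\mathcal H$, the convex set of polynomials with $\nu(\omega,Q_0(t))\le g$ is disjoint from the ball of radius $s$ about $1$. The separation theorem gives a nonzero $v\in\mathcal H$ with $\langle\omega,v\rangle\le\langle1,v\rangle-s|v|_{\mathcal H}$ on this set. By homogeneity, Lemma 2(a) holds with $\kappa=(\langle1,v\rangle-s|v|_{\mathcal H})/g$. Therefore $R=vd_t$ lies in $H_0^1$ and
$$\frac{\langle1,v\rangle-s|v|_{\mathcal H}}{|R'|}\ge g .$$

In case (i) we conclude by (A.3) and density. In case (ii), put $R_k=\operatorname{sign}(R)(|R|-1/k)_+$, with the absolute value taken pointwise. Each $R_k$ has compact support in $(0,1)$. By dominated convergence, $R_k'\to R'$ and $R_k/d_t\to v$ in $L^2$. It remains to approximate $R_k/d_t$ by elements of $\mathcal D$. $\square$

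**Proof of Theorem 1.** Let $\Pi$ be the projection onto $\mathcal S$. Then
$$\|\hat m-m\|^2=\min_{g\in\mathcal S}\|g-m\|^2+\|\Pi(\tilde Y-m)\|^2 .$$
Condition on the training sample and the validation design. Let $\ell$ be the length of the longest interval in the definition of $\tilde Y$. The conditional mean $\bar m$ of $\tilde Y$ satisfies $\|\bar m-m\|^2\le\ell^2\|m'\|^2$.

For a function $u$ with $\|u\|=1$, independence gives
$$\operatorname{var}\int u\tilde Y\le\bar\sigma^2\sum_G\Big(\int_Gu\Big)^2\le\bar\sigma^2\ell,$$
where the sum is over these intervals. Hence $\|\Pi(\tilde Y-m)\|^2$ has conditional mean at most $\ell^2\|m'\|^2+\bar\sigma^2\ell\dim\mathcal S$.

There are at most $q^2+1$ bands, so $\dim\mathcal S\le5q^4$. The usual bound for maximal spacings gives $\mathrm E\ell^2\le C(\log n/n_2)^2$. The result follows. $\square$

**Proof of Theorem 2.** Fix $\eta>0$, $\epsilon\in(0,1)$ and $\delta\le1$, and put $h=\eta n^{-1/(2\beta+1)}$. Both $\sup_t|Q(t)|$ and $\int|Q'(t)|^2dt$ are bounded on $\mathcal Q(\delta)$, and all estimates below are uniform on this class. By Theorem 1, it suffices to find $m^\circ\in\mathcal S$ with the required risk. This function may depend on $Q$.

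*Step 1: the weights.* Given $x_0>0$, put $\Omega_0=\{1\}$. For $i\ge1$, let $\Omega_i$ be a finite nonempty set of polynomials with $|\omega-1|_*\le(ix_0)^\beta$. Take $\Omega_i=\{0\}$ once $(ix_0)^\beta\ge|1|_*$. Put
$$\bar V_i(t)=\min_{\omega\in\Omega_i}\nu^2(\omega,Q_0(t)).$$
By Lemma 1, $V_t(s)$ is an infimum of continuous functions of $t$. It is therefore a decreasing limit of minima of finitely many of them. It is also nonincreasing in $s$. So we can choose $x_0$, and then the $\Omega_i$, such that
$$\frac{x_0}\pi\sum_{i\ge0}\int_0^1\frac{\bar V_i(t)}{f_T(t)}\,dt\le A+\epsilon.\tag{A.4}$$
The set $\Omega=\bigcup_i\Omega_i$ is finite and does not depend on $n$.

For a band $B$, put $i(B)=\lfloor h\min_{j\in B}\xi_j/x_0\rfloor$. Let $t_\Delta$ be the midpoint of $\Delta$, and let $\omega_{\Delta,B}\in\Omega_{i(B)}$ attain $\bar V_{i(B)}(t_\Delta)$. Set $\omega_{\Delta,j}=\omega_{\Delta,B}$ for $j\in B$, and $\omega_{\Delta,j}=0$ for $|j|>n$. For large $n$ and all $j$,
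$$|\omega_{\Delta,j}-1|_*\le(h\xi_j)^\beta,\qquad |\omega_{\Delta,j}-1|\le C(h\xi_j)^\beta.\tag{A.5}$$
The second bound holds because $\omega_{\Delta,j}=1$ when $h\xi_j<x_0$.

*Step 2: the local quantiles.* The probability content of $G_i$ is a sum of at most $q+1$ uniform spacings. A binomial tail bound and (A1) show that, outside an event of probability at most $ne^{-c_\epsilon q}$ with $c_\epsilon>0$,
$$\operatorname{length}(G_i)\le\frac{(1+\epsilon)q}{nf_T(t)}\quad\text{for all }i\text{ and all }t\in G_i.\tag{A.6}$$
On the exceptional event take $m^\circ=0$. Its contribution is negligible because $q\ge(\log n)^2$. From now on, condition on a training design that satisfies (A.6).

For $\omega\in\Omega$, let $\hat a_\omega=\sum_kw_k\hat a_k$, with the weights of Lemma 1. Write $Y_l=Q(U_l|T_l)$ with independent uniform variables $U_l$. Fix $t_i\in G_i$, and compare the responses in group $i$ with the identically distributed variables $Y_l^\circ=Q(U_l|t_i)$.

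Sorting does not increase Euclidean distance, and $\sum w_k^2\le C/q$. The two weighted sums of order statistics therefore have mean squared difference at most
$$C\sup_{t\in G_i}|Q(t)-Q(t_i)|^2\le C\operatorname{length}(G_i)\int_{G_i}|Q'(t)|^2dt .$$
The same bound applies to $\langle\omega,Q(t)-Q(t_i)\rangle^2$ for $t\in G_i$. Consequently
$$\hat a_\omega(t)=\langle\omega,Q(t)\rangle+Z_\omega(t)+r_\omega(t),\qquad \mathrm E\|r_\omega\|^2\le Cq^2/n^2 .$$
Here $Z_\omega$ is constant on each $G_i$, and its values are independent and centred. By Lemma 1, its variance on $G_i$ is at most
$$q^{-1}\{\nu^2(\omega,Q_0(t_i))+C\delta+o(1)\}.\tag{A.7}$$

*Step 3: the bias.* On a cell $\Delta$, let $\tilde Q$ be the periodic function with mean zero whose βth derivative is $Q^{(\beta)}$ minus its average over $\Delta$. Then $p_\Delta=Q-\tilde Q$ is an $L^2$-valued polynomial in $t$ of degree at most β. Define
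$$m^\circ=\sum_\Delta\Big\{\langle1,p_\Delta\rangle1_\Delta+\sum_B\Pi_{\Delta,B}\big(\hat a_{\omega_{\Delta,B}}-\langle\omega_{\Delta,B},p_\Delta\rangle\big)\Big\}.$$
This function belongs to $\mathcal S$ for large $n$. Put $\tilde Q_{\Delta,j}=\int_\Delta\tilde Qe_{\Delta,j}$. With $\omega=\omega_{\Delta,j}$, the coefficient of $m^\circ-m$ on $e_{\Delta,j}$ is
$$\langle\omega-1,\tilde Q_{\Delta,j}\rangle+\int Z_\omega e_{\Delta,j}+\int r_\omega e_{\Delta,j}.\tag{A.8}$$

The construction of $\tilde Q$ is linear, so $\tilde Q=\tilde Q_0+\tilde D$. By Parseval's identity,
$$\sum_{\Delta,j}\xi_j^{2\beta}|\tilde D_{\Delta,j}|_{\mathcal H}^2\le L,\qquad \sum_{\Delta,j}\xi_j^{2\beta}|(\tilde Q_0)_{\Delta,j}|^2\to0 .$$
The limit holds because the second sum is the squared distance between the fixed function $Q_0^{(\beta)}$ and its cell averages. By (A.5), the first terms in (A.8) have sum of squares at most $\{L+o(1)\}h^{2\beta}$.

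By Bessel's inequality, the third terms have expected sum of squares at most $\sum_{\omega\in\Omega}\mathrm E\|r_\omega\|^2=o(h^{2\beta})$.

*Step 4: the variance.* We have $(\int_{G_i}e_{\Delta,j})^2\le\operatorname{length}(G_i)\int_{G_i}e_{\Delta,j}^2$. Together with (A.6), (A.7) and continuity, this gives for $j\in B$
$$\mathrm E\Big(\int Z_\omega e_{\Delta,j}\Big)^2\le\frac{(1+\epsilon)\{\bar V_{i(B)}(t_\Delta)+C\delta+o(1)\}}{nf_T(t_\Delta)} .$$
The left side is zero when $\omega=0$, so only finitely many values of $i(B)$ contribute. Each of them corresponds to $\{1+o(1)\}x_0/(\pi qh)$ indices $j$, because $qh\to0$ and the bands have relative width at most $1/q$. Sum over $j$ and over the $q$ cells, and use (A.4). The second terms in (A.8) have total variance at most
$$\frac{(1+\epsilon)\{A+\epsilon+C\delta+o(1)\}}{nh}.$$

These terms are centred and the first terms are deterministic. Hence
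$$\limsup_n\mathcal R_n(\hat m,\delta)\le L\eta^{2\beta}+(1+\epsilon)(A+\epsilon+C\delta)/\eta .$$
Let $\delta\to0$ and then $\epsilon\to0$. Finally, $\inf_{\eta>0}(L\eta^{2\beta}+A/\eta)=\mathcal C_{\mathcal H}$. $\square$

**Proof of Theorem 3.** We use the van Trees inequality in the following form (Gassiat and Stoltz, 2024). Suppose that a real parameter has a compactly supported $C^1$ prior density with Fisher information $I_\pi$. Suppose that, on a neighbourhood of the support, the experiment is differentiable in quadratic mean with information at most $p$. Then every estimator has quadratic Bayes risk at least $1/(p+I_\pi)$.

We may assume $A>0$. Fix $\epsilon\in(0,1)$.

*Step 1: finitely many directions.* Take $v_1,\dots,v_r\in\mathcal D$, and divide $[0,1]$ into a fixed number $K$ of equal cells $\Delta$. Put
$$u_{\Delta,i}=\frac{v_i}{\{(1+\epsilon)\sup_{t\in\Delta}f_T(t)I_t(v_i)\}^{1/2}},\qquad g_\Delta(s)=\max_i\big(\langle1,u_{\Delta,i}\rangle-s|u_{\Delta,i}|_{\mathcal H}\big)_+ .$$
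By Lemma 3, monotone convergence and continuity in $t$, we can choose the $v_i$ and then $K$ such that
$$A'=\frac1{\pi K}\sum_\Delta\int_0^\infty g_\Delta(x^\beta)^2dx\ge(1-\epsilon)A .$$

Where $g=g_\Delta(s)$ is positive, let $u$ be a maximizing direction, and put $a=\langle1,u\rangle$ and $b=|u|_{\mathcal H}$. Then $g=a-sb$. The function $g_\Delta$ is continuous and piecewise linear, with slope $-b$ where it is positive, and it vanishes for large $s$. With $s=x^\beta$, integration by parts gives
$$\int_0^\infty sbg\,dx=\frac1{2\beta}\int_0^\infty g^2\,dx.\tag{A.9}$$

*Step 2: the prior.* Let $h^{2\beta+1}=A'/(2\beta Ln)$, and fix $x_0>0$. Let $e_{\Delta,j}$ be the trigonometric basis of the present cells, with frequencies $\xi_j=2\pi K|j|$. Call $(\Delta,j)$ active if $x=h\xi_j\ge x_0$ and $g_\Delta(x^\beta)>0$. There are $O(1/h)$ active pairs. To each one attach the quantities $s,u,a,b,g$ above, and put $p=g/(sb)$. These quantities are bounded uniformly in $n$.

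Choose smooth cutoffs $0\le\chi_\Delta\le1$, supported inside $\Delta$, with $\int\chi_\Delta e_{\Delta,j}^2\ge1-\epsilon$ for all $j$. Let the $\zeta_{\Delta,j}$ be independent with a common compactly supported $C^1$ density that has mean zero, variance one and Fisher information at most $1+\epsilon$. Define
$$D(t)=\sum_{\text{active }(\Delta,j)}(p/n)^{1/2}\,\zeta_{\Delta,j}\,\chi_\Delta(t)e_{\Delta,j}(t)\,u .$$
For every realization,
$$\sup_t|D(t)|_{\mathcal H}=O(h^{\beta-1/2}),\qquad \int|D^{(k)}(t)|_{\mathcal H}^2dt=O(h^{2(\beta-k)}),\quad 0\le k\le\beta.\tag{A.10}$$
By regularity, $Q_0+D$ is a conditional quantile function for large $n$.

Leibniz's rule and Parseval's identity give
$$\int|D^{(\beta)}(t)|_{\mathcal H}^2dt\le\frac1{nh^{2\beta}}\sum_{\text{active}}sbg\,\zeta_{\Delta,j}^2+O(h).$$
By Chebyshev's inequality, the right side converges in probability to
$$\frac{2\beta L}{\pi KA'}\sum_\Delta\int_{x_0}^\infty sbg\,dx.$$
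This limit is strictly less than $L$ by (A.9). Thus $Q_0+D\in\mathcal Q(\delta)$ with prior probability tending to one.

*Step 3: the Bayes risk.* Fix an active pair and condition on all the other $\zeta$'s. Regularity and dominated convergence show that the law of $(T,Y)$ is differentiable in quadratic mean in $\zeta_{\Delta,j}$. For large $n$, the information in the sample is
$$p\int\chi_\Delta^2e_{\Delta,j}^2\,f_T(t)\,I_{t,D(t)}(u)\,dt\le p .$$
The coefficient $\int me_{\Delta,j}$ is affine in $\zeta_{\Delta,j}$, with slope at least $(1-\epsilon)a(p/n)^{1/2}$. The Bayes risk for estimating it is therefore at least
$$\frac{(1-\epsilon)^2a^2p}{n(p+1+\epsilon)}\ge(1-\epsilon)^3\,\frac{ag}n=(1-\epsilon)^3\,\frac{g^2+sbg}n ,$$
where we used $1+p=a/(sb)$. By Bessel's inequality, the Bayes risk for $m$ is at least
$$\frac{(1-\epsilon)^3+o(1)}{nh}\cdot\frac1{\pi K}\sum_\Delta\int_{x_0}^\infty(g^2+sbg)\,dx .$$
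As $x_0\to0$, the second factor tends to $A'(2\beta+1)/(2\beta)$ by (A.9). Dividing this limit by $nh$ gives $n^{-2\beta/(2\beta+1)}$ times the constant (3.2), with $A'$ in place of $A$.

It remains to discard the realizations outside $\mathcal Q(\delta)$. By (A.10), all means in the support of the prior lie in a ball of radius $Ch^\beta$ about $m_0$. Projecting an estimator onto this ball does not increase its loss, and it bounds the loss by $Ch^{2\beta}$. The discarded realizations then contribute $o(h^{2\beta})$. Letting $x_0\to0$ and $\epsilon\to0$ completes the proof. $\square$

**Proof of Corollary 2.** In $\mathcal H_0$ we have $|\omega-1|_*=|\langle\omega,1\rangle-1|$. By (A.1), $V_t(s)=(1-s)_+^2/I_t$. Adding a constant to $Q$ does not change $\nu(\omega,Q)$. So the term $C\delta$ is absent from (A.7), and the proof of Theorem 2 applies to every fixed $\delta$.

A location family with finite Fisher information is differentiable in quadratic mean. The lower bound is therefore Theorem 3(i). $\square$

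**Proof of Corollary 1.** (a) The class for $\mathcal H_\rho$ contains the class for $\mathcal H_0$. On the latter, the risk of a linear smoother is unchanged if the errors are replaced by normal errors with variance $\sigma_0^2(t)$. Apply Theorem 3(i) to this normal centre, which has $I_t=\sigma_0^{-2}(t)$.

(b) Here $|\omega-1|_*^2=(\bar\omega-1)^2+\rho^2|\omega-\bar\omega|^2$. Formula (A.1) and the constant weight $(1-s)_+$ give
$$(1-s)_+^2/I_t\le V_t(s)\le(1-s)_+^2\sigma_0^2(t).$$
Suppose that equality holds on the right for some $t$ and some $s\in(0,1)$. If $\phi$ is a polynomial with $\bar\phi>0$, then $1-s+z\phi$ is feasible for small $z>0$. Differentiating the variance at $z=0$ gives $\operatorname{cov}\{\Psi_1(U),\Psi_\phi(U)\}\ge0$.

A linear functional of $\phi$ that is nonnegative whenever $\bar\phi>0$ is a multiple of $\bar\phi$. The covariance therefore equals $\sigma_0^2(t)\bar\phi$ for all $\phi$. The Cauchy–Schwarz inequality and (A.1) now give $1/I_t\ge\sigma_0^2(t)$. This is the case of equality in the Cramér–Rao inequality, so $Q_0(t)$ is normal.

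Thus a non-normal $Q_0(t)$ gives strict inequality for all $s\in(0,1)$. For each such $s$, strict inequality persists near $t$, because $V_t(s)$ is upper semicontinuous in $t$. Integration proves (b).

(c) If $\bar\omega=1$ and $0<s'<s<1$, then $(1-s')\omega$ is feasible for small $\rho$. So $V_t(s)\to(1-s)^2/I_t$ as $\rho\to0$.

For the other limit, put $R_0(\tau)=\int_\tau^1\{Q_0(u|t)-m_0(t)\}\,du\ge0$. For $\gamma>0$, put $v=(R_0-\gamma)_+/d_t$. Then $v$ is bounded and $|(vd_t)'|\le\sigma_0(t)$. Also $\bar v\to\int R_0\,dQ_0(t)=\sigma_0^2(t)$ as $\gamma\to0$. Lemma 2 gives
$$\sigma_0(t)V_t(s)^{1/2}\ge\bar v-s|v|_\rho,$$
and the right side tends to $(1-s)\bar v$ as $\rho\to\infty$. So $V_t(s)\to(1-s)^2\sigma_0^2(t)$. Dominated convergence gives both limits of the constant. $\square$

**Proof of Corollary 3.** The location–scale family is regular, with information matrix $J/\sigma_0^2(t)$, so Theorems 2 and 3(i) apply. The functions $1$ and $c$ are orthonormal. Let $x$ range over the disc of radius $s$ about $(1,0)^\top$. By (A.2) and the minimax theorem,
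$$\frac{V_t(s)^{1/2}}{\sigma_0(t)}=\max_{v^\top Jv\le1}\min_x x^\top v=\min_x(x^\top J^{-1}x)^{1/2}.$$
For $0<s<1$, the point $(1-s,0)^\top$ is the minimizer if and only if the gradient there is parallel to $(1,0)^\top$. This holds if and only if $J_{12}=0$. $\square$

**Proof of Theorem 4.** We construct centres $Q_1,Q_2,\dots$, each with mean $m_0$ and each satisfying (A2) and (A4). Let $P_k$ be Pinsker's constant for the conditional variance of $Q_k$. Write $\mathrm{TV}(Q,Q')$ for the total variation distance between the corresponding laws of $(T,Y)$. This distance is unchanged if the same function of $t$ is added to $Q$ and $Q'$.

Suppose $Q_{k-1}$ is given. By Corollary 1(c), we can choose $\rho$ such that $\mathcal C_{\mathcal H_\rho}>P_{k-1}-1/k$ at this centre. For all large $n$, the proof of Theorem 3 gives a realization $D_n$ of the prior such that $\int|D_n^{(\beta)}|_\rho^2\le L$ and the normalized risk of $\tilde m_n$ at $Q_{k-1}+D_n$ exceeds $P_{k-1}-1/k$.

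Split $D_n$ into its mean $\mu_n=\langle1,D_n\rangle$ and its shape $\Gamma_n=D_n-\mu_n$. Then $\|\mu_n^{(\beta)}\|^2\le L$ and $\sup_t|\mu_n(t)|\to0$. Since $D_n$ is smooth in $(\tau,t)$, small, and compactly supported in $\tau$, the centre $Q_{k-1}+\Gamma_n$ satisfies (A2) and (A4).

We claim that
$$N_n=\sup_t|\Gamma_n(t)|+\sum_{j<\beta}\Big(\int|\Gamma_n^{(j)}(t)|^2dt\Big)^{1/2}+\sup_u\frac{M_{\Gamma_n}(u)}{u\lambda(u)}+\mathrm{TV}(Q_{k-1}+\Gamma_n,Q_{k-1})$$
tends to zero. The first two terms do so by (A.10). The same bounds give $M_{\Gamma_n}(u)\le C\min(u,h)$, so the third term is at most
$$C\max\Big\{\sqrt h,\ \sup_{u\le\sqrt h}1/\lambda(u)\Big\}\to0.$$
The last term is at most
$$\mathrm{TV}(Q_{k-1}+D_n,Q_{k-1})+\mathrm{TV}(Q_{k-1}-\mu_n,Q_{k-1}).$$
This tends to zero by regularity, continuity of translation in $L^1$, and dominated convergence.

Suppose positive numbers $\gamma_1,\dots,\gamma_{k-1}$ have been chosen. Take $n_k>n_{k-1}$ so large that
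$$\sup_t|\mu_{n_k}(t)|\le1/k,\qquad N_{n_k}\le2^{-k}\min(\epsilon,\gamma_1,\dots,\gamma_{k-1}).$$
Put $Q_k=Q_{k-1}+\Gamma_{n_k}$. At a fixed sample size, the expectation of a nonnegative function is lower semicontinuous in total variation. So there is $\gamma_k>0$ such that
$$n_k^{2\beta/(2\beta+1)}\,\mathrm E\|\tilde m_{n_k}-m_0-\mu_{n_k}\|^2>P_{k-1}-1/k\tag{A.11}$$
under every law within total variation distance $\gamma_k$ of $Q_k+\mu_{n_k}$.

The centres $Q_k$ converge, uniformly in $t$ and in $W^{\beta-1}(L^2)$, to a centre $Q_*$ with mean $m_0$. This limit satisfies the two bounds in the theorem. The corresponding laws converge in total variation, and $\mathrm{TV}(Q_*,Q_k)\le\gamma_k$.

Hence (A.11) holds under $Q_*+\mu_{n_k}$, whose mean is $m_0+\mu_{n_k}$. For $k\ge1/\delta$, this law belongs to the class for $\mathcal H_0$ centred at $Q_*$. Since $P_{k-1}\to P[\sigma_*^2]$, the theorem follows. $\square$
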